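\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\pp}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\vb}{{\bm b}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vF}{{\bm F}}
\newcommand{\vY}{{\bm Y}}
\newcommand{\vnu}{{\bm \nu}}
\newcommand{\vphi}{{\bm \phi}}
\newcommand{\vpsi}{{\bm \psi}}
\newcommand{\vS}{{\bm \Sigma}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

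\title[Second-order regularity after division by a distance function]{A harmonic distance function restores Calder\'on--Zygmund estimates on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a Lipschitz domain, the solution $u$ of the Poisson problem may fail to have integrable second derivatives, even for smooth data. We prove that division by a single function removes this obstruction. If $\rho$ is the solution for a fixed nonnegative smooth source with compact support, then $\|\rho D^2(u/\rho)\|_{L^p}\le C\|\Delta u\|_{L^p}$ for $1<p\le 5/3$, on every bounded Lipschitz domain and in every dimension. In the plane the estimate holds for $1<p\le2$, so that full $H^2$-type regularity is recovered. We then use $\rho$ as the distance function that imposes the boundary condition in the deep Ritz and deep first-order least-squares methods. This yields nearly optimal approximation rates on all planar Lipschitz domains and on Lipschitz polytopes, with no knowledge of the singularities.
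\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A common way to impose a homogeneous Dirichlet condition in a mesh-free method is to write the unknown as $u=\rho v$, where $\rho$ is a fixed function that vanishes on the boundary. The device goes back to Kantorovich \cite{KK}. It underlies weighted spline and level-set methods \cite{HRW,DL} and many neural network solvers \cite{Lagaris,Berg,SS}. Its error analysis rests on the regularity of $u/\rho$, and hence on the smoothness of the domain; see \cite{TFZZ} for a recent instance. On polygons, one can add the known corner singularities to the network \cite{HJZ}.

Bersetche and Borthagaray \cite{BB} use this ansatz in a deep First-Order System Least Squares (FOSLS) method. In their closing remark they suggest adapting the rate at which $\rho$ vanishes, so that the network $v$ no longer has to resolve a singularity. They also note the obstacle: the singularities are in general unknown. We show that no knowledge of them is needed, and that the suggestion leads to a regularity theorem for arbitrary Lipschitz domains.

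Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\delta(x)=\dist(x,\pp\Omega)$. We consider
\begin{equation}\label{eq:problem}
\left\lbrace\begin{aligned}
-\Delta u&=f &&\mbox{in }\Omega,\\
u&=0 &&\mbox{on }\pp\Omega.
\end{aligned}\right.
\end{equation}
For $f\in L^p(\Omega)$, the solution is understood as the Green potential of $f$. The Calder\'on--Zygmund inequality $\|D^2u\|_{L^p}\le C\|f\|_{L^p}$ holds on convex domains if $1<p\le2$ \cite{Adolfsson,Fromm}. On Lipschitz domains it fails for every $p>1$ \cite{Dahlberg79}, and there are $C^1$ domains and smooth data for which $D^2u\notin L^1$ \cite{JK95}. For $f\in L^2$ one has $u\in H^{3/2}$, and nothing better in general \cite{JK95,Costabel}. The known substitutes use exponents below one \cite{MM}, lower orders of smoothness \cite{JK95,BMP}, the Besov scale of adaptive approximation \cite{DD}, or weights that vanish at the boundary \cite{Seo}.

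Fix $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$ and $\eta\not\equiv0$, and let $\rho$ solve \eqref{eq:problem} with source $\eta$. Our main result, Theorem \ref{teo:main}, shows that $v=u/\rho$ satisfies
\begin{equation}\label{eq:CZ}
\|\rho D^2v\|_{L^p(\Omega)}+\Big\|\frac{\rho}{\delta}\nabla v\Big\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)}
\qquad\mbox{for }\ \begin{cases}1<p\le 2&\mbox{if }d=2,\\ 1<p\le 5/3&\mbox{if }d\ge3.\end{cases}
\end{equation}
Nothing is lost through the factor $\rho$ on the left, which only undoes the division: up to a term of order zero, the two sides are equivalent. In particular,
\[
\nabla u-v\nabla\rho\in [W^{1,p}_0(\Omega)]^d .
\]
This is a splitting into a singular and a regular part, as in the theory of corners \cite{Grisvard}. Here one singular function serves the whole boundary, even if the boundary is rough at every point and scale.

On polytopes and $C^1$ domains we obtain \eqref{eq:CZ} for all $1<p<2$. If $p>2$, there are Lipschitz domains on which it fails for every choice of $\rho$. The planar range is therefore sharp. For general Lipschitz domains with $d\ge3$, we leave the range $5/3<p\le2$ open. At $p=2$ we prove an estimate of order $11/6$ for these domains, to be compared with the classical $3/2$.

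For quotients of harmonic functions in Lipschitz domains, the boundary Harnack principle gives H\"older continuity with a small exponent \cite{JK82}. More is known in $C^{1,\alpha}$ domains \cite{DSS} and in nodal domains \cite{LM}. To our knowledge, \eqref{eq:CZ} is new in every dimension. Its planar case follows from conformal mapping and classical estimates. The main new ingredient, needed for $d\ge3$, is the divergence identity \eqref{eq:identity} for the ratio of two vertical derivatives. One may view it as Bernstein's device of multiplying a nondivergence equation by one second derivative (see \cite{LU}), carried out in the coordinates $(x_1,\dots,x_{d-1},\rho)$. The idea that solutions are smoother in harmonic coordinates is due to Owhadi and Zhang \cite{OZ}, who treat rough coefficients in smooth convex domains and assume a Cordes condition when $d\ge3$. We need no such condition. We combine the identity with Dahlberg's reverse H\"older inequality \cite{Dahlberg77} and the monotonicity formula of Alt, Caffarelli and Friedman \cite{ACF}.

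As an application, Theorem \ref{teo:conv} gives convergence rates for the Deep Ritz Method \cite{E18} and for a version of the method of \cite{BB}.

\subsection*{Organization of the paper.}
Section \ref{sec:description} introduces the auxiliary functions and the discrete spaces. Section \ref{sec:analysis} proves the regularity theorem, and Section \ref{sec:convergence} derives the convergence rates. Section \ref{sec:examples} contains examples on sharpness, and Section \ref{sec:conclusion} discusses what remains open.

\section{Description of the method}\label{sec:description}

Following \cite{BB}, we introduce the flux $\vphi=\nabla u$ and the loss function
\[
\calL(u,\vphi):=\|\vphi-\nabla u\|_{L^2(\Omega)}^2+\|\Div\vphi+f\|_{L^2(\Omega)}^2
\]
on $\calA:=H^1_0(\Omega)\times H(\Div;\Omega)$. If $\vq_0$ is its minimizer, then by \cite{Cai94}
\begin{equation}\label{eq:elliptic}
\calL(\vq)\simeq\|\vq-\vq_0\|_{\calA}^2\qquad\forall\vq\in\calA .
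\end{equation}
Throughout the paper, the constants $c,C>0$, and those implicit in $\simeq$, may depend on $\Omega$, on the auxiliary functions and on the exponents involved.

\subsection{Strong imposition of the boundary condition}

\begin{definition}[harmonic distance function]
A harmonic distance function is the solution $\rho\in H^1_0(\Omega)$ of $-\Delta\rho=\eta$, where $0\le\eta\in C_c^\infty(\Omega)$ and $\eta\not\equiv0$. We associate with it the operator
\[
Xu:=\rho\,\nabla\Big(\frac u\rho\Big)=\nabla u-\frac u\rho\,\nabla\rho .
\]
\end{definition}

The function $\rho$ is smooth and positive in $\Omega$, and harmonic near $\pp\Omega$. Unlike the distance functions of \cite{BB}, it need not be Lipschitz. The operator $X$ annihilates $\rho$, and does not change if $\rho$ is multiplied by a constant.

\subsection{An auxiliary field for the flux}
This construction is used only in Section \ref{sec:convergence}. Fix $\vb\in [C_c^\infty(\R^d)]^d$ with $\vb\cdot\vnu\le-c$ a.e.\ on $\pp\Omega$, where $\vnu$ is the outward normal \cite[Lemma 1.5.1.9]{Grisvard}. Let $\Phi_t$ be its flow. Near the boundary, the height above a local graph increases along the flow at a rate bounded below. Hence there is $t_0>0$ such that
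\begin{equation}\label{eq:flow}
\Phi_t(x)\in\Omega\quad\mbox{and}\quad\delta(\Phi_t(x))\ge c\,(\delta(x)+t)\qquad\mbox{for }x\in\Omega,\ 0\le t\le t_0 .
\end{equation}
For a smooth vector field $\vF$ in $\Omega$ and $0\le t,h\le t_0$, define the Piola transform and an antisymmetric matrix field by
\[
\vF_t:=(\det D\Phi_t)\,(D\Phi_t)^{-1}\,\vF\circ\Phi_t,\qquad
P_h\vF:=\int_0^h(\vb\otimes\vF_t-\vF_t\otimes\vb)\,dt .
\]
Divergences of matrices are taken by rows. We have $\Div\vF_t=(\det D\Phi_t)(\Div\vF)\circ\Phi_t$ and $\pp_t\vF_t=\Div(\vF_t\otimes\vb-\vb\otimes\vF_t)+\vb\Div\vF_t$. Integration in $t$ gives Cartan's homotopy formula,
\begin{equation}\label{eq:cartan}
\vF=\vF_h+\Div P_h\vF-\vb\int_0^h\Div\vF_t\,dt .
\end{equation}
We set $\vS:=P_{t_0}\nabla\rho$. Both $\vS$ and, by \eqref{eq:cartan}, $\Div\vS$ are square integrable. For a smooth scalar function $\tilde v$, the field $\Div(\tilde v\vS)=\tilde v\Div\vS+\vS\nabla\tilde v$ is divergence-free, and its $L^2$-norm is at most $C\|\tilde v\|_{W^{1,\infty}(\Omega)}$.

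\subsection{The discrete spaces}
Let $\sigma$ be a smooth, bounded, non-constant activation function. Given a hidden layer $(a_i,b_i)\in\R^d\times\R$, $1\le i\le n$, let $\calC_n$ be the linear span of the functions $\sigma(a_i\cdot x+b_i)$, and let
\[
\calA_n:=\big\{\big(\rho v,\ \vpsi+\Div(\tilde v\vS)\big)\colon v,\tilde v\in\calC_n,\ \vpsi\in[\calC_n]^d\big\}\subset\calA .
\]
The loss still involves only first derivatives of the networks. As in \cite{BB}, there are two stages.
\begin{itemize}
\item {\bf Stage 1:} Compute $\rho$ and $\vS$. They do not depend on $f$.
\item {\bf Stage 2:} Minimize over $\calA_n$ the functional $\calL$, or its Monte Carlo approximation $\calL_N$ based on $N$ independent uniform points in $\Omega$.
\end{itemize}

\section{Analysis of the quotient}\label{sec:analysis}

We first show that $Xu$ decays at the boundary when $u$ is harmonic. We then apply this estimate to the Green function. We fix an exponent $p_*$ as follows:
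\begin{equation}\label{eq:pstar}
p_*=\begin{cases}
5/3&\mbox{for a general Lipschitz domain},\\
2&\mbox{if }d=2,\\
\mbox{any number in }(1,2)&\mbox{if $\Omega$ is a polytope or a $C^1$ domain}.
\end{cases}
\end{equation}
By a polytope we mean a Lipschitz domain whose boundary is covered by finitely many graphs that are piecewise affine, with finitely many polyhedral pieces.

\subsection{Harmonic functions in Lipschitz domains}
There are $L\ge1$ and $r_0>0$ with the following property. Every $\xi\in\pp\Omega$ is the origin of orthonormal coordinates $(x',x_d)$ such that, in the ball $B(\xi,100Lr_0)$, we have $\eta=0$ and $\Omega$ coincides with $\{x_d>g(x')\}$ for an $L$-Lipschitz function $g$. We write
\[
T_r=T_r(\xi):=\{x\colon |x'|<r,\ 0<x_d-g(x')<r\},\qquad A_r:=(0,r).
\]
For $r\le4r_0$ we have $\Omega\cap B(\xi,r/2L)\subset T_r\subset B(\xi,3Lr)$, and $\delta\simeq x_d-g(x')$ in $T_r$. Let $\calH_r(\xi)$ be the set of harmonic functions in $T_{4r}(\xi)$ that are bounded by $1$ in absolute value and vanish continuously on the graph.

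We use the following classical facts. They hold uniformly for $\xi\in\pp\Omega$ and $0<r\le r_0$, after decreasing $r_0$ if necessary.

\begin{itemize}
\item[(P1)] There is $a>0$ such that $\rho\ge c\,\delta^a$ and $|D^k\rho|\le C_k\,\rho\,\delta^{-k}$ in $\Omega$, for all $k$. This follows from Harnack's inequality.

\item[(P2)] $\pp_d\rho\ge c\,\rho/\delta$ in $T_{4r}$ (\cite{Caffarelli}; see also \cite[Chapter 11]{CS}).

\item[(P3)] $\rho\le C\rho(A_r)$ in $T_{4r}$, and every $u\in\calH_r(\xi)$ satisfies $|u|\le C\rho/\rho(A_r)$ in $T_{3r}$. These are the Carleson estimate and the boundary Harnack principle \cite{Dahlberg77,JK82}.

\item[(P4)] There is $q\in(2,3]$ such that
\[
\int_{|x'|<r}\Big(\frac{\rho(x',g(x')+t)}{t}\Big)^q dx'\le C\,r^{d-1}\Big(\frac{\rho(A_r)}{r}\Big)^q,\qquad 0<t<r .
\]
If $\Omega$ is $C^1$, this holds for all $q\in(1,\infty)$. Indeed, the quotient on the left is comparable to the average of the Poisson kernel over a surface ball of radius $t$, and that kernel satisfies a reverse H\"older inequality with such exponents \cite{Dahlberg77,DahlbergC1,Kenig}.

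\item[(P5)] There is $\alpha\in(0,1)$ such that the Green function satisfies $G(x,y)\le C\,\delta(y)^\alpha|x-y|^{2-d-\alpha}$. This combines the usual size bound with H\"older decay at the boundary \cite{Kenig}. For $d=2$, the power absorbs the logarithm.

\item[(P6)] If $z_1,z_2\ge0$ are continuous and subharmonic in $B(x,2R)$, with $z_1z_2=0$ and $z_1(x)=z_2(x)=0$, then
\[
\prod_{j=1}^2\frac1{t^2}\int_{B(x,t)}\frac{|\nabla z_j|^2}{|y-x|^{d-2}}\,dy\le \frac{C}{R^4}\prod_{j=1}^2\sup_{B(x,2R)} z_j^2,\qquad 0<t\le R .
\]
This is the standard consequence of the monotonicity formula (\cite{ACF}, \cite[Chapter 12]{CS}).
\end{itemize}

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Let $u$ be smooth in $T_r$, $r\le r_0$, and let $\bar v$ be the mean of $v=u/\rho$ over the upper half $T_r^+=T_r\cap\{x_d-g(x')>r/2\}$. Then, for $1\le p\le\infty$,
\[
\|u-\bar v\rho\|_{L^p(T_r)}\le Cr\|Xu\|_{L^p(T_r)} .
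\]
The same holds, in the same coordinates, for any box of this shape that rests on the graph and is contained in $T_{4r_0}$.
\end{lemma}
\begin{proof}
By (P1), $\rho$ is comparable to a constant in $T_r^+$, so the usual Poincar\'e inequality gives the estimate there. For $x$ in the lower half, let $x^+=x+\frac r2\ve_d$. Since $\rho$ increases in the direction $\ve_d$,
\[
\rho(x)|v(x)-\bar v|\le\int_0^{r/2}|Xu(x+t\ve_d)|\,dt+\rho(x^+)|v(x^+)-\bar v| .
\]
It remains to take $L^p$-norms.
\end{proof}

\subsection{Boundary estimates}
Let $u\in\calH_r(\xi)$. In the next three lemmas we dilate the coordinates and multiply $\rho$ by a constant, so that
\begin{equation}\label{eq:normal}
r=1,\qquad\rho(A_1)=1 .
\end{equation}
This preserves (P2)--(P4) and the derivative bounds in (P1). By (P3), both $\rho$ and $v=u/\rho$ are bounded by $C$ in $T_3$.

\begin{lemma}[pointwise bound]\label{lem:sup}
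We have $|Xu|\le C$ in $T_2$.
\end{lemma}
\begin{proof}
Fix $x\in T_2$ and let $z=u-v(x)\rho$. This function is harmonic and bounded by $C$ in $T_3$, vanishes on the graph, and satisfies $z(x)=0$ and $\nabla z(x)=Xu(x)$. Its positive and negative parts, extended by zero below the graph, are continuous and subharmonic in a ball $B(x,c)$. We apply (P6) to them. As $t\to0$, the left-hand side tends to a positive dimensional multiple of $|\nabla z(x)|^4$.
\end{proof}

The next lemma is the core of the paper. The standard identity $\Delta(u^2/\rho)=2|Xu|^2/\rho$ shows that $|Xu|^2/\rho$ is integrable. We gain a full power of $\delta$ over this.

\begin{lemma}[weighted energy estimate]\label{lem:key}
We have
\[
\int_{T_1}\frac{|Xu|^2}{\rho\,\delta}\,dx\le C .
\]
\end{lemma}
\begin{proof}
Let $\mu:=\pp_d\rho$. By (P1) and (P2),
\begin{equation}\label{eq:mu}
\mu\simeq|\nabla\rho|\simeq\rho/\delta\qquad\mbox{in }T_4 .
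\end{equation}

\emph{Step 1: smoothing the boundary.} For small $\ell>0$, let $D_\ell=T_3\cap\{\rho>\ell\}$ and $\Gamma_\ell=T_3\cap\{\rho=\ell\}$. By \eqref{eq:mu}, $\Gamma_\ell$ is a smooth hypersurface, and the vertical segment below any point of $D_\ell$ meets it exactly once. Let $u_\ell\in H^1(D_\ell)$ be the harmonic function with boundary values $(\rho-\ell)v=u-\ell v$. It is smooth up to $\Gamma_\ell$ and vanishes there. By the maximum principle,
\begin{equation}\label{eq:ul}
|u_\ell-u|\le C\ell,\qquad |u_\ell|\le C(\rho-\ell)\qquad\mbox{in }D_\ell .
\end{equation}
All constants in this proof are independent of $\ell$.

We claim that
\begin{equation}\label{eq:grad-ul}
|\nabla u_\ell|\le C\mu\qquad\mbox{in }D_\ell\cap T_2 .
\end{equation}
Let $x\in D_\ell\cap T_2$ and $R=\dist(x,\pp D_\ell)$. The gradient estimate for the nonnegative harmonic functions $C(\rho-\ell)\pm u_\ell$ gives $|\nabla u_\ell(x)|\le C(\rho(x)-\ell)/R$. If $R\ge c\,\delta(x)$, the claim follows from \eqref{eq:mu}. Otherwise, for $c$ small, the nearest point of $\pp D_\ell$ lies on $\Gamma_\ell$. The mean value theorem and (P1) then give $\rho(x)-\ell\le CR\rho(x)/\delta(x)$, and the claim follows again.

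\emph{Step 2: a divergence identity.} In $D_\ell$ we define
\[
w:=\frac{\pp_du_\ell}{\pp_d\rho},\qquad \vY:=\nabla u_\ell-w\nabla\rho .
\]
On $\Gamma_\ell$, the vector $\nabla u_\ell$ is a multiple of $\nabla\rho$. Comparing last components shows that the factor is $w$. Hence
\[
\vY=0\qquad\mbox{on }\Gamma_\ell .
\]
Since $u_\ell$ and $\rho$ are harmonic and $\pp_du_\ell=w\mu$, we have
\begin{equation}\label{eq:dY}
\Div\vY=-\nabla w\cdot\nabla\rho,\qquad \pp_d\vY=\mu\nabla w-(\pp_dw)\nabla\rho .
\end{equation}
Therefore
\begin{equation}\label{eq:identity}
\Div\big((\vY\cdot\nabla w)\,\ve_d-(\pp_dw)\,\vY\big)=\pp_d\vY\cdot\nabla w-(\pp_dw)\Div\vY=\mu|\nabla w|^2 .
\end{equation}
Let $0\le\zeta\le1$ be a Lipschitz function with $\zeta=1$ in $T_1$, $\zeta=0$ in $T_3\setminus T_2$ and $|\nabla\zeta|\le C$. We multiply \eqref{eq:identity} by $\zeta^2$ and integrate over $D_\ell$. There is no boundary term. By \eqref{eq:mu} and \eqref{eq:grad-ul}, $|\vY|\le C\mu$ in $D_\ell\cap T_2$, and so
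\[
\int_{D_\ell}\zeta^2\mu|\nabla w|^2\le C\int_{D_\ell}\zeta\mu|\nabla w| .
\]
By the Cauchy--Schwarz inequality and the boundedness of $\rho$,
\begin{equation}\label{eq:energy-w}
\int_{D_\ell\cap T_1}\mu|\nabla w|^2\le C\int_{T_2}\pp_d\rho\le C .
\end{equation}

\emph{Step 3: from $w$ to the quotient.} Let $Z:=(\rho-\ell)w-u_\ell$. Then $Z=0$ on $\Gamma_\ell$, $\pp_dZ=(\rho-\ell)\pp_dw$, and
\[
X_\ell:=\nabla u_\ell-\frac{u_\ell}{\rho-\ell}\nabla\rho=\vY+\frac{Z}{\rho-\ell}\nabla\rho .
\]
For $x\in D_\ell\cap T_1$, let $I(x)$ be the integral of $\mu|\nabla w|$ over the vertical segment from $\Gamma_\ell$ to $x$. By \eqref{eq:dY} and \eqref{eq:mu}, $|\vY(x)|\le CI(x)$. On that segment $\rho\le C\delta(x)\mu$, so $|Z(x)|\le C\delta(x)I(x)$. Consequently,
\[
|X_\ell|\le CI\qquad\mbox{in }T_1\cap\{\rho>2\ell\}.
\]
On each vertical line we use $y=\rho$ as the variable, so that $dy=\mu\,dx_d$. Let $F(y)=|\nabla w|$ for $y>\ell$, and $F(y)=0$ otherwise. Then $I=\int_0^yF$. Hardy's inequality $\int_0^b(y^{-1}\int_0^yF)^2dy\le4\int_0^bF^2dy$, integrated in $x'$, and \eqref{eq:energy-w} give
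\[
\int_{T_1\cap\{\rho>2\ell\}}\frac{\mu}{\rho^2}|X_\ell|^2\le C\int_{D_\ell\cap T_1}\mu|\nabla w|^2\le C .
\]
By \eqref{eq:ul} and interior estimates, $X_\ell\to Xu$ pointwise in $T_1$ as $\ell\to0$. Fatou's lemma and \eqref{eq:mu} conclude the proof.
\end{proof}

In the plane, a pointwise estimate is available.

\begin{lemma}[the planar case]\label{lem:plane}
If $d=2$, then $|Xu|\le C\rho^2/\delta$ in $T_1$.
\end{lemma}
\begin{proof}
Let $\Psi$ map $T_2$ conformally onto the unit disc, with $\Psi(A_1)=0$. The set $T_2$ is the image of a rectangle under a bi-Lipschitz map of the plane. Thus $\Psi^{-1}$ extends to a homeomorphism of the closures, with a modulus of continuity that depends only on $L$ \cite[Chapter 2]{Pommerenke}. It follows that $\Psi(T_1)$ has distance at least $c$ from the image of the top and lateral sides of $T_2$.

By Schwarz reflection, $u\circ\Psi^{-1}$ and $\rho\circ\Psi^{-1}$ extend to bounded harmonic functions in a neighborhood of $\Psi(T_1)$ of width $c$. They vanish on the unit circle, so
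\[
u\circ\Psi^{-1}=(1-|z|^2)U,\qquad\rho\circ\Psi^{-1}=(1-|z|^2)V,
\]
where $U$, $V$ and their gradients are bounded by $C$ on $\Psi(T_1)$. Harnack's inequality in the disc gives $V\ge1/4$. Since $v=(U/V)\circ\Psi$, the Schwarz--Pick lemma yields
\[
|\nabla v|\le C|\Psi'|\le C\,\frac{1-|\Psi|^2}{\dist(\cdot,\pp T_2)}\le C\,\frac\rho\delta\qquad\mbox{in }T_1 . \qedhere
\]
\end{proof}

We now combine these bounds, and return to a general scale $r$.

\begin{lemma}[boundary decay]\label{lem:decay}
Let $1<p<\infty$ and $s=\min\{1,p_*/p\}$. There is $\eps>0$ such that, for all $\xi\in\pp\Omega$, $r\le r_0$, $u\in\calH_r(\xi)$ and $t>0$,
\[
\|Xu\|_{L^p(T_r\cap\{\delta\le t\})}\le C\,r^{d/p-1}\,(t/r)^{s+\eps}.
\]
\end{lemma}
\begin{proof}
We may assume \eqref{eq:normal} and, by Lemma \ref{lem:sup}, $t\le1$. Let $S_t=T_1\cap\{\delta\le t\}$. It suffices to find exponents $p_0\le p_*<\beta$ with
\begin{equation}\label{eq:layer}
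\int_{S_t}|Xu|^{p_0}\le Ct^\beta .
\end{equation}
Indeed, Lemma \ref{lem:sup} then gives $\|Xu\|_{L^p(S_t)}\le Ct^{\beta/p}$ for all $p\ge p_*$, which is the assertion for these $p$. For $p<p_*$ we use $\|Xu\|_{L^p(S_t)}\le C\|Xu\|_{L^{p_*}(S_t)}\le Ct^{\beta/p_*}$.

\emph{Lipschitz and $C^1$ domains.} By (P4), $\int_{S_t}(\rho/\delta)^q\le Ct$. H\"older's inequality and Lemma \ref{lem:key} give
\[
\int_{S_t}|Xu|^{\frac{2q}{q+1}}\le\Big(\int_{T_1}\frac{|Xu|^2}{\rho\,\delta}\Big)^{\frac q{q+1}}\Big(\int_{S_t}(\rho\,\delta)^q\Big)^{\frac1{q+1}}\le C\,t^{\frac{2q+1}{q+1}} .
\]
This is \eqref{eq:layer} with $p_0=2-\frac2{q+1}$ and $\beta=2-\frac1{q+1}$. For $2<q\le3$ we have $p_0<5/3<\beta$. If $\Omega$ is $C^1$ and $p_*\in(1,2)$, we choose $q$ so that $p_0=p_*$.

\emph{Planar domains.} By Lemma \ref{lem:plane}, $|Xu|^{q/2}\le Ct^{q/2}(\rho/\delta)^q$ in $S_t$. Thus \eqref{eq:layer} holds with $p_0=q/2<2$ and $\beta=1+q/2>2$.

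\emph{Polytopes.} Here $g$ is locally affine outside a union $E\subset\R^{d-1}$ of a bounded number of hyperplanes. Given $x\in S_t$, let $R=\min\{1,\dist(x',E)\}$. We claim that
\[
|Xu(x)|\le C\min\{1,t/R\}.
\]
By Lemma \ref{lem:sup} we may assume $\delta(x)\le cR$. The box of size $R$ based at $(x',g(x'))$ lies in $T_2$ and has a flat bottom. By Lemmas \ref{lem:poincare} and \ref{lem:sup}, $|u-\bar v\rho|\le CR$ in this box, for some constant $\bar v$. By Schwarz reflection we can write $u-\bar v\rho=\delta U$ and $\rho=\delta V$ near $x$, with $|U|+R|\nabla U|\le C$. Since $\rho$ is positive, Hopf's lemma and the Carleson estimate also give $R|\nabla V|\le CV$. The claim follows from $Xu=\delta(\nabla U-U\nabla V/V)$. Integrating it, and using $p_*>1$, we obtain \eqref{eq:layer} with $p_0=p_*$ and $\beta=2$.
\end{proof}

\subsection{The global estimate}
We can now prove our main result.

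\begin{theorem}[second-order regularity of the quotient]\label{teo:main}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, $\rho$ a harmonic distance function, and $p_*$ as in \eqref{eq:pstar}. Let $1<p<\infty$ and $s=\min\{1,p_*/p\}$. If $u$ solves \eqref{eq:problem} with $f\in L^p(\Omega)$, then $v=u/\rho$ satisfies
\begin{equation}\label{eq:main}
\|\delta^{1-s}\rho\,D^2v\|_{L^p(\Omega)}+\|\delta^{-s}\rho\,\nabla v\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)} .
\end{equation}
In particular, if $1<p\le p_*$, then $\nabla u-v\nabla\rho\in[W^{1,p}_0(\Omega)]^d$ and
\begin{equation}\label{eq:equiv}
\|\rho D^2v\|_{L^p(\Omega)}+\|\delta^{-1}\rho\nabla v\|_{L^p(\Omega)}+\|\rho v\|_{L^p(\Omega)}\simeq\|f\|_{L^p(\Omega)} .
\end{equation}
\end{theorem}
\begin{proof}
The map $f\mapsto u$ is continuous from $L^p(\Omega)$ to $L^p(\Omega)$ and to $W^{2,p}_{loc}(\Omega)$, so it suffices to prove \eqref{eq:main} for $f\in C_c^\infty(\Omega)$. Then
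\[
Xu(x)=\int_\Omega K(x,y)f(y)\,dy,\qquad K(\cdot,y):=XG(\cdot,y).
\]
Fix $\kappa\le1/(48L)$ with $\kappa\diam\Omega\le r_0$, and let $M=8L/\kappa$.

\emph{Step 1: the region $|x-y|\le M\delta(x)$.} Here $\delta(y)\le C\delta(x)$. By the gradient estimate for positive harmonic functions, (P1) and (P5),
\[
|K(x,y)|\le C\,\frac{G(x,y)}{|x-y|}\le C\,\delta(x)^\alpha|x-y|^{1-d-\alpha}.
\]
Since $\alpha<1$, this region contributes at most $C\delta(x)\mathcal Mf(x)$ to $|Xu(x)|$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. We have $\|\delta^{1-s}\mathcal Mf\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)}$.

\emph{Step 2: the region $|x-y|>M\delta(x)$.} In this step $R$, $t$ and $\tau$ range over the integer powers of $2$, with $R\le\diam\Omega$. Let
\[
F_R(x):=\int_{\{y\colon R\le|x-y|<2R,\ |x-y|>M\delta(x)\}}|K(x,y)|\,|f(y)|\,dy ,
\]
and let $r=\kappa R$. The function $F_R$ vanishes unless $\delta(x)<r/4L$. That set is covered by the boxes $T_r(\xi_i)$, where $\{\xi_i\}$ is a maximal $(r/8L)$-separated subset of $\pp\Omega$.

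If $x\in T_r(\xi_i)$, every $y$ in the domain of integration lies in $B(\xi_i,3R)$ and has distance at least $R/2$ from $T_{4r}(\xi_i)$. For every $y$ with these two properties, $G(\cdot,y)$ is harmonic in $T_{4r}(\xi_i)$, vanishes on the graph, and is bounded by $CR^{2-d}(\delta(y)/R)^\alpha$. Lemma \ref{lem:decay} gives
\[
\|K(\cdot,y)\|_{L^p(T_r(\xi_i)\cap\{\delta\le t\})}\le C\,R^{d/p+1-d}\,(t/R)^{s+\eps}\,(\delta(y)/R)^\alpha .
\]
By the inequalities of Minkowski and H\"older,
\[
\|F_R\|_{L^p(T_r(\xi_i)\cap\{\delta\le t\})}\le C\,R\,(t/R)^{s+\eps}\,\|(\delta/R)^\alpha f\|_{L^p(\Omega\cap B(\xi_i,3R))} .
\]
The balls $B(\xi_i,3R)$ have bounded overlap, so we can sum the $p$-th powers over $i$. Let $\Omega_t=\{x\in\Omega\colon t/2<\delta(x)\le t\}$. On $\Omega_t$, $F_R$ vanishes unless $R\ge t$. Using $R^{1-s}\le C$, we find
\[
\Big\|\delta^{-s}\sum_RF_R\Big\|_{L^p(\Omega_t)}\le C\sum_{R\ge t}(t/R)^\eps\sum_{\tau\le8R}(\tau/R)^\alpha\,\|f\|_{L^p(\Omega_\tau)} .
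\]
The right-hand side is bounded by two successive convolutions of the sequence $(\|f\|_{L^p(\Omega_\tau)})_\tau$ with summable sequences. Its $\ell^p$-norm in $t$ is thus at most $C\|f\|_{L^p(\Omega)}$. Together with Step 1, this proves
\begin{equation}\label{eq:first-order}
\|\delta^{-s}Xu\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)} .
\end{equation}

\emph{Step 3: second derivatives.} We cover $\Omega$ by balls $B=B(x,\delta(x)/4)$ whose doubles have bounded overlap. For one such ball, let $\bar v$ be the mean of $v$ over $2B$ and let $z=u-\bar v\rho$. Then $-\Delta z=f-\bar v\eta$ and
\[
\rho D^2v=D^2z-(v-\bar v)D^2\rho-\nabla\rho\otimes\nabla v-\nabla v\otimes\nabla\rho .
\]
Since $\rho$ is comparable to a constant in $2B$, the Poincar\'e inequality gives $\|z\|_{L^p(2B)}\le C\delta(x)\|Xu\|_{L^p(2B)}$. The interior Calder\'on--Zygmund estimate and (P1) yield
\[
\|\rho D^2v\|_{L^p(B)}\le C\big(\|f\|_{L^p(2B)}+|\bar v|\,\|\eta\|_{L^p(2B)}+\|\delta^{-1}Xu\|_{L^p(2B)}\big).
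\]
Only finitely many of the balls $2B$ meet the support of $\eta$, and for them $|\bar v|\le C\|u\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)}$. We multiply by $\delta(x)^{1-s}$, sum the $p$-th powers, and use \eqref{eq:first-order}. This proves \eqref{eq:main}.

Finally, let $p\le p_*$, so that $s=1$. By \eqref{eq:main} and (P1), $Xu\in W^{1,p}$ and $Xu/\delta\in L^p$. Hence $Xu\in W^{1,p}_0$. The remaining inequality in \eqref{eq:equiv} follows from $f=\eta v-\rho\Delta v-2\nabla\rho\cdot\nabla v$.
\end{proof}

\section{Convergence of the method}\label{sec:convergence}

In this section $p=2$ and $s=p_*/2$. Thus $s=1$ in the plane, $s=5/6$ on general Lipschitz domains, and $s$ is as close to $1$ as we wish on polytopes and $C^1$ domains.

We say that a function $z$, which may depend on $h$ and on normalized data $f$, is \emph{$h$-smooth} on a set if $|D^kz|\le C_kh^{-m-k}$ there for all $k\ge0$, with $m$ and $C_k$ independent of $h$ and $f$. Sums, products and derivatives of $h$-smooth functions are $h$-smooth.

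\begin{lemma}[approximation with smooth multipliers]\label{lem:approx}
Let $h>0$ be small and let $u$ solve \eqref{eq:problem}.
\begin{itemize}
\item[(a)] If $\|f\|_{L^2(\Omega)}\le1$, there is a function $v_h$, $h$-smooth in $\Omega$, with $\|u-\rho v_h\|_{H^1(\Omega)}\le Ch^s$.
\item[(b)] If $\|f\|_{H^1(\Omega)}\le1$, there are also $\tilde v_h$ and $\vpsi_h$, $h$-smooth in $\Omega$, with
\[
\|\nabla u-\vpsi_h-\Div(\tilde v_h\vS)\|_{H(\Div;\Omega)}\le Ch^s .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We extend $f$ to $\R^d$, by zero in case (a) and boundedly in $H^1$ in case (b), and mollify it at scale $h$. This changes $f$ by $O(h)$ in $H^{-1}(\Omega)$ and in $L^2(\Omega)$, respectively. It therefore changes the solution by $O(h)$ in the norms under consideration. We may thus assume that $f$ is $h$-smooth and $\|f\|_{L^2(\Omega)}\le C$. By interior estimates and (P1), the functions $u$, $\rho$ and $1/\rho$ are then $h$-smooth in $\{\delta\ge ch\}$, for every fixed $c>0$.

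Let $\{\xi_i\}$ be a maximal $h$-separated subset of $\pp\Omega$. Choose $\chi_i\in C_c^\infty(B(\xi_i,3h))$ with $|D^k\chi_i|\le C_kh^{-k}$ and $\chi:=\sum_i\chi_i=1$ in $\{\delta\le h\}$. With $\Lambda=3+\|\vb\|_{L^\infty}$, let
\[
B_i=\Omega\cap B(\xi_i,\Lambda h),\qquad T^i=T_{4L\Lambda h}(\xi_i)\supset\Omega\cap B(\xi_i,2\Lambda h).
\]
Let $\bar v_i$ be the constant given by Lemma \ref{lem:poincare} on $T^i$, and let $z_i=u-\bar v_i\rho$. Then $z_i\in H^1_0(\Omega)$ and $-\Delta z_i=f$ in $T^i$. That lemma and Caccioppoli's inequality give
\[
E_i:=h^{-1}\|z_i\|_{L^2(B_i)}+\|\nabla z_i\|_{L^2(B_i)}+h\|f\|_{L^2(B_i)}\le C\big(\|Xu\|_{L^2(T^i)}+h\|f\|_{L^2(T^i)}\big).
\]
The boxes $T^i$ have bounded overlap and lie in $\{\delta\le Ch\}$. By Theorem \ref{teo:main},
\begin{equation}\label{eq:Ei}
\sum_iE_i^2\le Ch^{2s}.
\end{equation}
Each $\bar v_i$ is a mean of $u/\rho$ over a subset of $\{\delta\ge ch\}$. Hence the functions
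\[
\tilde v_h:=\sum_i\bar v_i\chi_i,\qquad v_h:=(1-\chi)\frac u\rho+\tilde v_h
\]
are $h$-smooth in $\Omega$. Since $u-\rho v_h=\sum_i\chi_iz_i$, part (a) follows from \eqref{eq:Ei}.

For part (b), let
\[
\vphi^h:=\nabla u-\Div\Big(\sum_i\chi_iP_h\nabla z_i\Big).
\]
The correction is divergence-free. For $t\le h$, the flow $\Phi_t$ maps $\Omega\cap B(\xi_i,3h)$ into $B_i$. On the former set, the definition of $P_h$ and \eqref{eq:cartan} therefore give
\[
h^{-1}\|P_h\nabla z_i\|_{L^2}+\|\Div P_h\nabla z_i\|_{L^2}\le CE_i .
\]
Thus $\|\nabla u-\vphi^h\|_{H(\Div;\Omega)}\le Ch^s$. Applying \eqref{eq:cartan} to $\vF=\nabla u$, we can write $\vphi^h=\vpsi_h+\Div(\tilde v_h\vS)$, where
\[
\vpsi_h=\vF_h-\vb\int_0^h\Div\vF_t\,dt+\Div\big((1-\chi)P_h\vF\big)-\Div\big(\tilde v_h(P_{t_0}-P_h)\nabla\rho\big).
\]
The second term involves only $f$. By \eqref{eq:flow}, the other three evaluate $\nabla u$ and $\nabla\rho$ only in $\{\delta\ge ch\}$. Hence $\vpsi_h$ is $h$-smooth in $\Omega$.
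\end{proof}

\begin{theorem}[convergence rates]\label{teo:conv}
Let $0<\gamma<5/6$. If $d=2$, or if $\Omega$ is a polytope or a $C^1$ domain, we may take any $0<\gamma<1$. For every $n$ there is a hidden layer, independent of $f$, with the following properties.
\begin{itemize}
\item[(a)] If $f\in L^2(\Omega)$, the minimizer $u_n$ of $\int_\Omega\frac12|\nabla z|^2-fz$ over $z\in\rho\,\calC_n$ satisfies
\[
\|u-u_n\|_{H^1(\Omega)}\le Cn^{-\gamma/d}\|f\|_{L^2(\Omega)} .
\]
\item[(b)] If $f\in H^1(\Omega)$, the minimizer $\vq_n$ of $\calL$ over $\calA_n$ satisfies
\[
\|(u,\nabla u)-\vq_n\|_{\calA}\le Cn^{-\gamma/d}\|f\|_{H^1(\Omega)} .
\]
Almost surely, the minimizers of $\calL_N$ over $\calA_n$ converge to $\vq_n$ as $N\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $p_*$ so that $s>\gamma$. We may assume that $n$ is large and $f$ has norm one. Let $D=\lfloor n^{1/d}\rfloor-1$ and $h=D^{-\gamma/s}$. By Stein's extension theorem and Jackson's theorem, an $h$-smooth function has distance at most $C_kD^{1-k}h^{-m-k}$ in $W^{1,\infty}(\Omega)$ from the polynomials of degree at most $D$. Since $\gamma<s$, this is at most $Ch$ for a large fixed $k$.

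We pass from polynomials to networks by Mhaskar's argument \cite{Mhaskar,Pinkus}. As $\sigma$ is smooth and not a polynomial, there is a point $b$ at which none of its derivatives vanishes. Consider the $(D+1)^d\le n$ neurons $\sigma(\tau j\cdot x+b)$, $j\in\{0,\dots,D\}^d$. As $\tau\to0$, their divided differences of multi-order $j$ converge in $W^{1,\infty}(\Omega)$ to a nonzero multiple of $x^j$. We fix $\tau$ so small that every polynomial $Q$ of degree at most $D$ has distance at most $e^{-D}\|Q\|_{W^{1,\infty}(\Omega)}$ from their span.

Consequently, $v_h$, $\tilde v_h$ and the components of $\vpsi_h$ are within $Ch$ of $\calC_n$ in $W^{1,\infty}(\Omega)$. The map $(v,\tilde v,\vpsi)\mapsto(\rho v,\vpsi+\Div(\tilde v\vS))$ is bounded from $W^{1,\infty}$ to $\calA$. By Lemma \ref{lem:approx}, the best approximation errors in (a) and (b) are at most $Ch^s\le Cn^{-\gamma/d}$. C\'ea's lemma and \eqref{eq:elliptic} give the two estimates.

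Finally, $\calL$ is a strictly convex quadratic function on the finite-dimensional space $\calA_n$. The coefficients of $\calL_N$ converge to those of $\calL$ by the strong law of large numbers, and so do the minimizers.
\end{proof}

No linear space of dimension $O(n)$ does better than $n^{-1/d}$ in (a) or (b). Indeed, this is the order of the Kolmogorov widths of the unit ball of $L^2$ in $H^{-1}$, and of the unit ball of $H^1$ in $L^2$.

\section{Examples}\label{sec:examples}

Let $1/2<\lambda<1$, and let $(r,\theta)$ be polar coordinates in the first two variables. We consider
\[
\Omega=\{0<r<1,\ 0<\theta<\pi/\lambda\}\times(-1,1)^{d-2},\qquad u_j=\zeta\,r^{j\lambda}\sin(j\lambda\theta),\quad j=1,2 .
\]
Here $\zeta$ is the product of a smooth cutoff in $r$ and a smooth cutoff in $(x_3,\dots,x_d)$, and equals $1$ near the origin. Both functions solve \eqref{eq:problem} with bounded data.

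\begin{example}[the limit for an arbitrary factor]\label{ex:sharp}
Let $\rho$ be \emph{any} positive, locally Lipschitz function in $\Omega$, and define $X$ with it. Then
\[
u_1Xu_2-u_2Xu_1=u_1^2\,\nabla(u_2/u_1).
\]
Near the origin, $u_2/u_1=2r^\lambda\cos(\lambda\theta)$, and so
\[
|Xu_2|+2|Xu_1|\ge2\lambda\,r^{2\lambda-1}\sin(\lambda\theta).
\]
Since $\delta\le r$, estimate \eqref{eq:main} for both functions, with some $s\ge0$, forces $s<2\lambda-1+2/p$. Letting $\lambda\to1/2$, we see that no exponent $s>2/p$ is possible on all Lipschitz domains. Thus $p_*$ cannot exceed $2$ in any dimension, whatever the factor, and the planar case of Theorem \ref{teo:main} is sharp.
\end{example}

\begin{example}[ordinary distance functions]
Suppose instead that $\rho\simeq\delta$. In a subsector away from the two faces, $u_1/\rho\simeq r^{\lambda-1}$. For a large fixed $C$, this quotient varies by at least $cr^{\lambda-1}$ on each radial segment from $r$ to $Cr$. By the Cauchy--Schwarz inequality, the corresponding region contributes at least $cr^{2\lambda-2s}$ to $\|\delta^{-s}Xu_1\|_{L^2}^2$. Hence \eqref{eq:main} with $p=2$ requires $s<\lambda$, and $\lambda$ can be arbitrarily close to $1/2$. The gain in Theorem \ref{teo:main} is therefore due to the choice of $\rho$.
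\end{example}

\section{Concluding remarks}\label{sec:conclusion}

On a Lipschitz domain, one solution of the Poisson problem carries the whole failure of the $W^{2,p}$ estimate for $1<p\le5/3$, and for $1<p\le2$ in the plane. Using it as the distance function realizes the proposal of \cite{BB} without locating any singularity.

\begin{remark}[the optimal exponent]
For $d\ge3$, the supremum of the exponents $p$ for which \eqref{eq:CZ} holds on all Lipschitz domains lies in $[5/3,2]$. We do not know its value. In the plane, the proof of Lemma \ref{lem:plane} bounds $|Xu|/\delta$ by $C|\Psi'|^2$. The endpoint $p=2$ thus corresponds to fourth-power integrability of the derivative of a conformal map, which is the critical exponent in Brennan's problem \cite{Brennan}.
\end{remark}

\begin{remark}[scope]
Theorem \ref{teo:main} with $p=2$ also covers well-posed Dirichlet problems $-\Delta u+Bu=f$ with $B\colon H^1_0(\Omega)\to L^2(\Omega)$ bounded, as in \cite{BB}, since then $\|\Delta u\|_{L^2}\le C\|f\|_{L^2}$. We have not treated variable principal coefficients or mixed boundary conditions.

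Theorem \ref{teo:conv} assumes that $\rho$ and $\vS$ are known. Computing $\rho$ is itself a singular problem, so the benefit arises when many right-hand sides are treated on one domain. We have not estimated the size of the network weights or the number of Monte Carlo points required.
\end{remark}

\end{document}
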